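# Optimal Tolerance of SDCA in Statistical Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Under restricted strong convexity with curvature $\kappa$, Qu and Xu showed that stochastic dual coordinate ascent (SDCA) converges linearly until the objective gap reaches a tolerance $\delta$. We determine how far this tolerance can be lowered. For SCAD and MCP with non-convexity $\mu$, SDCA itself reaches gap $O(\mu\delta/\kappa)$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm improves on this, or on the squared distance $O(\delta/\kappa)$ to the estimator, by more than a universal constant. This holds for least squares, even with a random Gaussian design and Gaussian noise. For general smooth losses we prove an unconditional exponential lower bound at the same threshold. For the $\ell_1$ penalty, no first order method keeps a linear rate below $\delta$, and we identify the optimal sublinear rate up to a logarithm.

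## 1 Introduction

First order methods are the standard way to compute sparse estimators from large data sets. These estimators solve

$$\min_{w\in\Omega}\;F(w):=f(w)+P(w),\qquad f(w)=\frac1n\sum_{i=1}^n f_i(w),\tag{1}$$

where each $f_i$ is convex and $L$-smooth, and $P$ is the $\ell_1$ penalty, SCAD or MCP at level $\lambda$. The objective is usually not strongly convex, and for the last two penalties it may not be convex.

Qu and Xu (2017) extended the dual free SDCA of Shalev-Shwartz (2016) to this setting. Suppose that $f$ has restricted strong convexity (RSC) with parameters $(\kappa,\tau)$ and that the true parameter $w^*$ is $s$-sparse. Their theorems give linear convergence towards a global minimizer $\hat w$ until the objective gap is of order

$$\delta=\tau s\|\hat w-w^*\|^2 .$$

The constant in this tolerance does not involve the condition number $L/\kappa$. This raises the question of whether $\delta$ measures the difficulty of the problem itself.

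We show that it does. Let $\bar\delta=\tau s^2\lambda^2/\kappa^2$, which bounds $\delta$ up to a constant, and let $\mu$ be the non-convexity of $P$. The worst-case cost of reaching gap $\varepsilon\bar\delta$ is as follows.

| Accuracy | Cost |
|---|---|
| $\varepsilon\gtrsim1$ | linear convergence (earlier work) |
| $\mu/\kappa\lesssim\varepsilon\le1$ | $\sqrt{nL/(\kappa\varepsilon)}$ gradients, up to an additive $n$ and a logarithm |
| $\varepsilon\lesssim\mu/\kappa$ | $e^{\Omega(s)}$ gradients; NP-hard for least squares under randomized reductions |

Existing lower bounds do not give this, for two reasons.

1. Their hard instances are not required to satisfy RSC, which forbids sparse directions of small curvature.
2. RSC can be enforced by copying each variable about $\kappa/\tau$ times. But the gap then falls short of $\bar\delta$ by a factor equal to the number of variables.

Our construction starts from the identity $|z+u|+|z-u|=2z$ for $|u|\le z$. We correlate about $\kappa/\tau$ pairs of irrelevant features with the relevant ones. The shrinkage of the relevant coefficients then holds every pair at a positive level $z$, with total $\ell_1$ mass of order $s\lambda/\kappa$. The $\ell_1$ penalty is constant on the resulting cube of vectors $u$, whose squared radius is of order $\bar\delta/\kappa$. A random matrix forces all flat directions in this cube to be dense, so RSC holds. An arbitrary smooth convex problem can then be attached to the cube.

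We make two contributions. First, we prove the lower bounds in the table. To our knowledge, they are the first to show that the tolerance in RSC convergence theory is necessary. Second, we show that the curvature of the concave component in Qu and Xu's algorithm controls its tolerance. With a suitable choice, that algorithm reaches the best accuracy possible in polynomial time, up to a constant.

**Related work.** Linear convergence up to a statistical tolerance is due to Agarwal, Negahban and Wainwright (2012) for convex penalties and to Loh and Wainwright (2015) for non-convex ones. Qu, Li and Xu (2016, 2017) treat SVRG and SAGA. Tang et al. (2018) obtain an accelerated rate. They regard the threshold as an artifact of the RSC framework and leave arbitrary accuracy as future work. Theorem 1 shows that such an extension needs further assumptions.

Exact convergence, or uniqueness of the solution, is known under additional sparse eigenvalue or support recovery conditions (Zhang and Zhang, 2012; Xiao and Zhang, 2013; Wang, Liu and Zhang, 2014; Loh and Wainwright, 2017).

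For unrestricted designs, concave penalized regression is NP-hard to solve (Huo and Chen, 2010) and to approximate (Chen et al., 2017; Chen, Ye and Wang, 2019). Chen et al. note that stronger modeling assumptions might make it tractable. We prove hardness under RSC, with a gap that matches an algorithm. Zhang, Wainwright and Jordan (2014) study a different barrier, concerning prediction when the restricted eigenvalue is small.

Our matrix lemma is a form of Kashin's theorem (Kashin, 1977) and of the bounded representations of Lyubarskii and Vershynin (2010). The functions that we embed adapt constructions of Nemirovski and Yudin (1983), Guzmán and Nemirovski (2015), Woodworth and Srebro (2016) and Lan and Zhou (2018). The new ingredient is the embedding.

## 2 Problem setup

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\operatorname{gap}(w)=F(w)-F(\hat w)$. The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants.

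A *query* specifies an index $i$ and any point $w\in\mathbb R^p$, and returns $f_i(w)$ and $\nabla f_i(w)$. In the query model, an algorithm may be randomized, knows $P$ and $\Omega$, and has unlimited computation.

### 2.1 Assumption on the regularizer

We take $P(w)=\sum_jP(w_j)$, where $P(t)=\lambda|t|$ if $\mu=0$, and otherwise

$$P(t)=\lambda|t|-\tfrac\mu2(|t|-b)_+^2+\tfrac\mu2(|t|-b-\lambda/\mu)_+^2 .$$

MCP has $b=0$. SCAD with parameter $\zeta$ has $b=\lambda$ and $\mu=1/(\zeta-1)$.

The function $P$ is even, $\lambda$-Lipschitz and nondecreasing on $[0,\infty)$, and $P(t)+\mu t^2/2$ is convex. For all real $t$,

$$\lambda|t|-\tfrac\mu2t^2\le P(t)\le\lambda|t|,\qquad P(t)\ge Q(t):=\lambda t-\tfrac\mu2(t-b)^2,\tag{2}$$

and $P=Q$ on $[b,b+\lambda/\mu]$. Following Qu and Xu, we use the constraint set $\Omega=\{g\le\rho\}$, where

$$g(w)=\big(P(w)+\tfrac\mu2\|w\|^2\big)/\lambda\ \ge\ \|w\|_1 .$$

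### 2.2 Restricted strong convexity

The loss satisfies RSC with parameters $(\kappa,\tau)$ if, for all $w,w'\in\mathbb R^p$,

$$\Delta f(w,w'):=f(w)-f(w')-\langle\nabla f(w'),w-w'\rangle\ge\tfrac\kappa2\|w-w'\|^2-\tau\|w-w'\|_1^2 .$$

**Definition.** Problem (1) is *admissible with margin* $\vartheta\in(0,10^{-3}]$ if the following hold.

- (A1) Each $f_i$ is convex and $L$-smooth, and $f$ satisfies RSC with $(\kappa,\tau)$.
- (A2) The vector $w^*\in\Omega$ is $s$-sparse, and $\|\nabla f(w^*)\|_\infty\le\lambda/4$.
- (A3) $\mu\le0.4\kappa$, $\tau s\le\vartheta\kappa$ and $\tau\rho\le\vartheta\lambda$.
- (A4) Every global minimizer lies in the interior of $\Omega$.

For small $\vartheta$, these conditions imply the hypotheses of Theorem 1 of Qu and Xu when $\mu=0$, and of their Theorem 2 when $\mu>0$. The latter writes $\tau$ as a multiple of $\log p/n$. In Corollary 1 below, that multiple is a universal constant.

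### 2.3 Applying SDCA

Choose $\tilde\lambda>0$ and put $N=n+1$ and $\nu=\tilde\lambda+\mu$. Qu and Xu write $F=\frac1N\sum_{i=1}^N\phi_i+\tilde\lambda\tilde g$, where

$$\phi_i=\tfrac Nnf_i\ \ (i\le n),\qquad\phi_N(w)=-\tfrac{\nu N}2\|w\|^2,\qquad\tilde g(w)=\tfrac12\|w\|^2+\tfrac{\lambda}{\tilde\lambda}g(w).$$

The smoothness constants are $\tilde L_i=NL/n$ for $i\le n$ and $\tilde L_N=\nu N$. Their mean is $\tilde L=L+\nu$. Set $q_i=(\tilde L_i+\tilde L)/(2N\tilde L)$.

> **Algorithm 1 (Qu and Xu).** Start from any $a^0_1,\dots,a^0_N\in\mathbb R^p$, and maintain
> $$v^t=\frac1{\tilde\lambda N}\sum_ia_i^t,\qquad w^t=\arg\max_{w\in\Omega}\ \langle w,v^t\rangle-\tilde g(w).$$
> At step $t$, draw $i$ with probability $q_i$ and change only
> $$a_i^t=a_i^{t-1}-\frac{\eta\tilde\lambda}{q_i}\big(\nabla\phi_i(w^{t-1})+a_i^{t-1}\big).$$

## 3 Theoretical Result

We use the following notation and conventions.

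- The effective curvature is $\tilde\kappa=\kappa-\mu-64\tau s$. Under (A3), $\tilde\kappa\ge\kappa/2$.
- The tolerances are $\delta=\tau s\|\hat w-w^*\|^2$ and $\bar\delta=\tau s^2\lambda^2/\kappa^2$. Lemma 1 gives $\delta\le64\bar\delta$, so each lower bound in terms of $\bar\delta$ implies one in terms of $\delta$.
- In the lower bounds, we fix any $\vartheta\le10^{-3}$ and any $\kappa,\lambda,\mu,b$ with $\mu\le0.4\kappa$ and $b\le\lambda/\kappa$. This includes $\kappa=1$ with the usual SCAD value $\zeta=3.7$. The constants $c,C$ depend on none of these parameters.

### 3.1 Convex $F(w)$

The convex case is $\mu=0$. We keep $\mu$ in the statements because the same proofs cover it.

**Theorem 1.** *Let $n,T\ge1$ and $L\ge C\kappa/\vartheta$. There are $s,p,\tau,\rho$ with the following property. For every algorithm making at most $T$ queries, there is an admissible problem with these parameters on which the output $\bar w$ satisfies*

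$$\operatorname{gap}(\bar w)\ge\Big(\frac{c\,nL}{(n+T)^2}-\mu\Big)\frac{\bar\delta}\kappa$$

*with probability at least $0.9$.*

We add two remarks.

1. For $\mu=0$, no algorithm converges linearly to the optimum at a rate determined by $n$, $L/\kappa$ and $\vartheta$. This is true however small the margin is.
2. Reaching gap $\varepsilon\bar\delta$, where $\varepsilon\ge\mu/\kappa$, requires $n+T\ge c\sqrt{nL/(\kappa\varepsilon)}$.

The second bound is attained up to a logarithm. The method combines proximal point stages, as in Lin, Mairal and Harchaoui (2015), with Katyusha (Allen-Zhu, 2017).

**Proposition 1.** *Let the problem be admissible, let $w^0\in\Omega$, and let $\varepsilon\in(0,1]$ satisfy $\varepsilon\ge C\mu/\kappa$. A point with expected gap at most $\varepsilon\bar\delta$ can be found with*

$$O\Big(\Big(n+\sqrt{\tfrac{nL}{\kappa\varepsilon}}\Big)\log\Big(2+\tfrac{\operatorname{gap}(w^0)}{\varepsilon\bar\delta}\Big)\Big)$$

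*queries.*

### 3.2 Non-convex $F(w)$

Our main result concerns linear regression with SCAD or MCP.

**Theorem 2.** *Let $\mu>0$ and let the fixed parameters be rational. Suppose that a randomized polynomial-time algorithm, given any admissible problem with $f(w)=\frac1{2n}\|y-Xw\|^2$, returns with probability at least $2/3$ a point $\bar w\in\Omega$ such that*

$$\operatorname{gap}(\bar w)\le c\,\frac\mu\kappa\,\bar\delta\qquad\text{or}\qquad\|\bar w-\hat w\|^2\le c\,\frac{\bar\delta}\kappa\ \text{ for some global minimizer }\hat w.\tag{3}$$

*Then $\mathrm{NP}=\mathrm{RP}$. This remains true if $y=Xw^*$, the vector $w^*$ is given, the columns of $X$ have squared norm at most $C\kappa n$, and $L/\kappa$ is polynomial in $s$.*

For general smooth losses, the threshold for the gap holds without a complexity assumption.

**Theorem 3.** *Let $\mu>0$, $n\ge1$ and $L\ge C\kappa/\vartheta$, and let $s$ be even and sufficiently large. For every algorithm making at most $e^{s/20}$ queries, there is an admissible problem on which $\operatorname{gap}(\bar w)\ge c\mu\bar\delta/\kappa$ with probability at least $0.9$.*

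To show that SDCA reaches this threshold, we use the potential of Qu and Xu. With $\tilde g^*(v)=\max_{w\in\Omega}\langle w,v\rangle-\tilde g(w)$, let

$$A_t=\sum_i\frac{\|a_i^t+\nabla\phi_i(\hat w)\|^2}{q_i},\qquad B_t=2\big(\tilde g^*(v^t)+\tilde g(\hat w)-\langle v^t,\hat w\rangle\big),\qquad C_t=\frac\eta{N^2}A_t+\frac{\tilde\lambda}2B_t .$$

**Theorem 4.** *Assume (A1), (A2), $\lambda\ge192\tau\rho$ and $0<\tilde\lambda\le\tilde\kappa-\mu$. Run Algorithm 1 with $\eta\le\min\{\frac1{16\tilde L},\frac1{4\tilde\lambda N}\}$ for $T\ge1/(\eta\tilde\lambda)$ steps. Let $\bar w=w^t$, where $t\in\{0,\dots,T-1\}$ is drawn with probability proportional to $(1-\eta\tilde\lambda)^{-t}$. Then*

$$\mathbb E\operatorname{gap}(\bar w)\le16(1-\eta\tilde\lambda)^TC_0+3072\,\frac{\tilde\lambda+\mu}{\tilde\kappa}\,\delta .$$

The upper and lower bounds fit together as follows.

- On an admissible problem with $\mu>0$, the choice $\tilde\lambda=\mu/4$ is allowed. SDCA then reaches gap $O(\mu\delta/\kappa)$ in $O(n+L/\mu)$ steps times a logarithm. So the tolerance of Qu and Xu improves by the factor $\mu/\kappa$. By Theorems 2 and 3, only the constant can be improved further.
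- By (5) below, the same output has $\mathbb E\|\bar w-\hat w\|^2=O(\delta/\kappa)$. Theorem 2 shows that this is optimal for every $\mu>0$, however small.
- For fixed $\vartheta$, our instances have $\bar\delta/\kappa\ge c\vartheta\|\hat w-w^*\|^2$. It is therefore hard to locate the estimator to within a fixed fraction of its own statistical error.

The hardness survives random sampling at the usual high-dimensional scaling.

**Corollary 1 (Gaussian linear regression).** *Let $\kappa=1$ and $\mu>0$ be as in Theorem 2. Consider the models $y=Xw^*+\xi$ with i.i.d. $N(0,\Sigma)$ rows and independent noise $\xi\sim N(0,\sigma^2I)$ that satisfy*

$$\max_j\Sigma_{jj}\le C,\qquad p=s^2,\qquad n\asymp\frac{s\log p}\vartheta,\qquad\lambda\asymp\sigma\sqrt{\frac{\log p}n},$$

*and that are admissible with $\tau\asymp\log p/n$ with probability at least $0.9$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm achieves (3) in every such model with probability $2/3$ over the data and its own randomness.*

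Here the algorithm reads polynomially many bits of the data. Our $\Sigma$ satisfies RSC, but not the lower bound on the smallest eigenvalue assumed in Corollary 3 of Qu and Xu.

## 4 Conclusion and future work

Under RSC, linear convergence ends at the scale $\delta$, and efficient optimization ends at the scale $\mu\delta/\kappa$. Dual free SDCA reaches both. These limits concern computing the estimator. They do not prevent estimating $w^*$ at the usual rate.

Our universal constants are far apart, and sharp values remain open. Theorem 1 uses non-quadratic losses and a sparsity that is large compared with $n$ and $T$, so it does not settle the rate for the Lasso with rank-one components. A deterministic version of Lemma 2 would replace $\mathrm{RP}$ by $\mathrm P$ in Theorem 2 for deterministic algorithms.

## Appendix A. Proofs

We start with two technical lemmas. The first adapts the cone argument of Agarwal et al. and of Qu and Xu. It holds at every feasible point, so no division of the iterations into epochs is needed.

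**Lemma 1.** *Assume (A1), (A2), $\mu\le\kappa/2$ and $\lambda\ge192\tau\rho$. Then $\|\hat w-w^*\|\le8\lambda\sqrt s/\kappa$ and $\|\hat w-w^*\|_1\le4\sqrt s\|\hat w-w^*\|$. For $w\in\Omega$ and $r=\|w-\hat w\|$, we have $\Delta f(w,\hat w)\le\operatorname{gap}(w)+\frac\mu2r^2$, and*

$$\tfrac{\tilde\kappa+\mu}2r^2\le\min\{\Delta f(w,\hat w),\Delta f(\hat w,w)\}+\tfrac1{12}\operatorname{gap}(w)+256\delta,\tag{4}$$

$$\tfrac{\tilde\kappa}2r^2\le\tfrac{13}{12}\operatorname{gap}(w)+256\delta.\tag{5}$$

*Proof.* Put $\Delta=w-w^*$, so that $\|\Delta\|_1\le2\rho$. RSC and (A2) give $f(w)-f(w^*)\ge\frac\kappa2\|\Delta\|^2-\frac\lambda2\|\Delta\|_1$. Use the Lipschitz property of $P$ on the support of $w^*$, and (2) elsewhere. This gives

$$\operatorname{gap}(w)\ge F(w)-F(w^*)\ge\tfrac{\kappa-\mu}2\|\Delta\|^2+\tfrac\lambda2\|\Delta\|_1-2\lambda\sqrt s\|\Delta\| .$$

Taking $w=\hat w$ proves the first two claims. In general, $\|\Delta\|_1\le4\sqrt s\|\Delta\|+2\operatorname{gap}(w)/\lambda$. Since also $\|w-\hat w\|_1\le2\rho$,

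$$\|w-\hat w\|_1\le4\sqrt s\,r+8\sqrt s\|\hat w-w^*\|+2\min\{\operatorname{gap}(w)/\lambda,\rho\}.$$

The square of the minimum is at most $\rho\operatorname{gap}(w)/\lambda$. Hence

$$\tau\|w-\hat w\|_1^2\le32\tau sr^2+256\delta+\operatorname{gap}(w)/12,$$

and RSC gives (4).

Finally, $\hat w$ minimizes over $\Omega$ the sum of the smooth function $f-\frac\mu2\|\cdot\|^2$ and the convex function $\lambda g$. First order optimality gives $\operatorname{gap}(w)\ge\Delta f(w,\hat w)-\frac\mu2r^2$. Together with (4), this proves (5). ∎

**Lemma 2.** *There are universal integers $c_1,c_2$, with $c_1$ a perfect square, such that the following holds for large $m$ and $M=c_1m$. With probability at least $0.9$, a uniformly random $G\in\{\pm1\}^{m\times M}$ satisfies:*

1. *$\|G\|^2\le c_2m$.*
2. *$\|u\|^2\le\frac8m\|Gu\|^2+\frac{c_2}m\|u\|_1^2$ for all $u$.*
3. *Every vector in $[-1,1]^m$ forms the first $m$ coordinates of some $u\in\ker G\cap[-1,1]^M$.*

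*Proof.* Write $G=[G_1,G_2]$, where $G_1$ is square and $G_2$ has $M'=M-m$ columns. With probability $1-o(1)$, we have $\|G\|\le C\sqrt M$ and $\|G_1\|\le c_0\sqrt m$, where $c_0$ does not depend on $c_1$ (Vershynin, 2018, Theorem 4.4.5). This gives part 1.

For a unit vector $v$, Khintchine's inequality gives $\mathbb E\|G_2^\top v\|_1\ge M'/\sqrt2$. Symmetrization and contraction give

$$\mathbb E\sup_{\|v\|=1}\big|\|G_2^\top v\|_1-\mathbb E\|G_2^\top v\|_1\big|\le4\sqrt{M'm}.$$

Choose $c_1$ large. With probability at least $0.95$, every unit $v$ then has $\|G_2^\top v\|_1\ge M'/\sqrt2-80\sqrt{M'm}\ge c_0m$. The left side is the support function of $G_2[-1,1]^{M'}$. So this set contains the ball of radius $c_0m$, which contains $-G_1[-1,1]^m$. This proves part 3.

By the restricted isometry property (Baraniuk et al., 2008), with probability $1-o(1)$ we have $\|Gu\|\ge\frac12\sqrt m\|u\|$ for all $j$-sparse $u$, where $j=\lceil cm\rceil$. For general $u$, let $u'$ be $u$ with its $j$ largest entries set to zero. Then $\|u'\|\le\|u\|_1/\sqrt j$, and

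$$\|u\|\le\tfrac2{\sqrt m}\|G(u-u')\|+\|u'\|\le\tfrac2{\sqrt m}\|Gu\|+\big(1+\tfrac{2\|G\|}{\sqrt m}\big)\tfrac{\|u\|_1}{\sqrt j}.$$

Squaring proves part 2. ∎

### A.1 The embedding

In all lower bounds we measure $w$ in units of $\lambda/\kappa$ and $F$ in units of $\lambda^2/\kappa$. We may thus assume

$$\kappa=\lambda=1,\qquad\mu\le0.4,\qquad b\le1 .$$

**Parameters.** Let $\gamma\le1/32$ be a positive universal constant, fixed in the proof of Theorem 2. Let $K$ be the smallest perfect square with $K\ge200c_1/\gamma$. Let $k$ be the smallest perfect square with $k\ge\max\{K^3,200c_2K^2/\vartheta\}$. Thus $K$ is universal and $k\asymp1/\vartheta$. For a large integer $d$, put

$$m=kd,\quad M=c_1m,\quad s=2d,\quad\rho=100s,\quad\tau=\frac{c_2K^2}m,\quad\omega=\frac1{\sqrt{Kc_1k}},\quad R^2=d\omega^2 .$$

Then $\omega\le K^{-2}$, $M\omega^2=d/K$, $\tau\rho\le\vartheta$, and

$$\bar\delta=4c_1c_2K^3R^2\asymp R^2.\tag{6}$$

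**The quadratic part.** Fix $G$ as in Lemma 2, and split $\{1,\dots,m\}$ into sets $I_1,\dots,I_d$ of size $k$. Write $w\in\mathbb R^{2d+2M}$ as

$$w=(\alpha+x,\ \alpha-x,\ z+u,\ z-u),\qquad\alpha,x\in\mathbb R^d,\quad z,u\in\mathbb R^M .$$

Let $\bar z=\frac1d\sum_lz_l$, and define the scalars

$$\alpha_0=b+1,\qquad\ell=Q'(\alpha_0)=1-\mu,\qquad\beta=\frac{2+K^2\omega^2}\ell\le5,\qquad\alpha^*=\alpha_0+\frac{\ell+\beta}K .$$

Set $H=H_1+H_2$, where

$$H_1(\alpha,z)=K\|\alpha-\alpha^*\mathbf 1+\beta\bar z\mathbf 1\|^2+Kd\bar z^2+K^2\|z\|^2,$$

$$H_2(x,u)=K^2\sum_{j=1}^d\sum_{l\in I_j}(u_l-\omega x_j)^2+\frac{8K^2}m\|Gu\|^2 .$$

At $(\alpha,z)=(\alpha_0\mathbf 1,\omega^2\mathbf 1)$ we have $\bar z=1/K$. At this point,

$$\partial_{\alpha_j}H_1=-2\ell,\qquad\partial_{z_l}H_1=-2\beta\ell+2+2K^2\omega^2=-2.\tag{7}$$

By Cauchy–Schwarz, the second order part of $H_1$ in a direction $(\alpha',z')$ is at least

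$$\tfrac K{1+\beta^2}\|\alpha'\|^2+K^2\|z'\|^2\ge4\|\alpha'\|^2+K^2\|z'\|^2.\tag{8}$$

The next lemma says that $H+P$ takes almost the same value above all vertices of the cube $[-\omega,\omega]^d$. When $\mu>0$, it also penalizes distance from the vertices. Let $W(t)=\min\{(|t|-1)^2,1\}$.

**Lemma 3.** *There is a number $\Phi$ such that:*

1. *For each $x\in\{\pm\omega\}^d$, some $w\in\Omega$ with this $x$-part has $H(w)+P(w)\le\Phi$.*
2. *Every $w$ satisfies $H(w)+P(w)\ge\Phi+\mu\omega^2\sum_jW(x_j/\omega)-\gamma\mu R^2$.*

*Proof.* Let $\Phi=H_1(\alpha_0\mathbf 1,\omega^2\mathbf 1)+2dQ(\alpha_0)+2M\omega^2-\mu R^2$.

**Step 1: the vertices.** Take $\alpha=\alpha_0\mathbf 1$ and $z=\omega^2\mathbf 1$. Lemma 2 supplies $u\in\ker G$ with $\|u\|_\infty\le\omega^2$ and $u_l=\omega x_j$ for $l\in I_j$. Thus $H_2=0$.

Since $\alpha_0\pm\omega\in[b,b+2]$, each pair $\alpha_j\pm x_j$ has total penalty $2Q(\alpha_0)-\mu\omega^2$. Each pair $z_l\pm u_l$ has total penalty at most $2\omega^2$. Also $\|w\|_1\le3s$ and $\|w\|_\infty\le3$, so $g(w)\le5s$. This proves part 1.

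**Step 2: the penalty at a general point.** Put $\alpha'=\alpha-\alpha_0\mathbf 1$ and $z'=z-\omega^2\mathbf 1$. The sum $P(\alpha_j+x_j)+P(\alpha_j-x_j)$ is nondecreasing in $|x_j|$ once $|x_j|\ge|\alpha_j|$. By (2), it is therefore at least $2Q(\alpha_j)-\mu\min\{x_j^2,\alpha_j^2\}$. Using $\alpha_j^2\le8+2\alpha_j'^2$, we get

$$P(\alpha_j+x_j)+P(\alpha_j-x_j)\ge2Q(\alpha_0)+2\ell\alpha'_j-3\mu\alpha_j'^2-\mu\min\{x_j^2,8\}.\tag{9}$$

Next let $t_l=(|u_l|-|z_l|)_+$. We claim that

$$P(z_l+u_l)+P(z_l-u_l)\ge2|z_l|-2\mu z_l^2+P(t_l).$$

If $t_l=0$, this follows from (2). Otherwise the left side is $P(2|z_l|+t_l)+P(t_l)$, and it follows from monotonicity and (2). Consequently,

$$P(z_l+u_l)+P(z_l-u_l)\ge2\omega^2+2z'_l-4\mu\omega^4-2z_l'^2+\tfrac12\min\{t_l,1\}.\tag{10}$$

Expand $H_1$ by (7) and (8), and add (9) and (10). The linear terms cancel. Since $M\omega^4=R^2/K$,

$$H(w)+P(w)\ge\Phi-\frac{4\mu R^2}K+\sum_j\big[\Gamma_j+\mu\omega^2-\mu\min\{x_j^2,8\}\big],\tag{11}$$

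where

$$\Gamma_j=\sum_{l\in I_j}\Big[K^2(u_l-\omega x_j)^2+\tfrac{K^2}2z_l'^2+\tfrac12\min\{t_l,1\}\Big].$$

**Step 3: one coordinate.** Fix $j$ and put $e=|x_j|-\omega$. We show that the bracket in (11) is at least $\mu\min\{e^2,\omega^2\}-\gamma\mu\omega^2/2$. If $e\le0$, this follows from $\omega^2-x_j^2\ge e^2$.

Suppose $e>0$. For each $l\in I_j$ we have $\omega e\le|u_l-\omega x_j|+|z'_l|+t_l$, so one of these three terms is at least $\omega e/3$. Since $kK^2\omega^2=K/c_1$ and $k\omega\ge K/\sqrt{c_1}$,

$$\Gamma_j\ge k\min\Big\{\frac{K^2\omega^2e^2}{18},\frac{\omega e}6,\frac12\Big\}\ge\frac K{18c_1}\min\{e^2,1\}\ge\frac{11}\gamma\min\{e^2,1\}.$$

For $e\ge1$, the claim follows from $\Gamma_j\ge8\mu$. For $0<e<1$, it follows from $x_j^2-\omega^2\le\frac\gamma2\omega^2+(1+\frac2\gamma)e^2$.

Now $\min\{e^2,\omega^2\}=\omega^2W(x_j/\omega)$ and $4/K\le\gamma/2$. Summing over $j$ proves part 2. ∎

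**Lemma 4.** *Let $h_1,\dots,h_n$ be convex and $L'$-smooth on $\mathbb R^d$. Suppose that their mean $h$ has $\nabla h(x^\circ)=0$ for some $x^\circ\in[-\omega,\omega]^d$. Put $f_i(w)=H(w)+h_i(x)$, and let $w^*$ have parts $(\alpha,x,z,u)=(\alpha^*\mathbf 1,x^\circ,0,0)$.*

*Then the problem is admissible for every $L\ge L'/2+C/\vartheta$, and RSC even holds with $(4,\tau)$. For all $w$,*

$$\operatorname{gap}(w)\ge h(x)+\mu\omega^2\sum_jW(x_j/\omega)-\min_{\{\pm\omega\}^d}h-\gamma\mu R^2.\tag{12}$$

*Proof.* Inequality (12) follows from Lemma 3. For smoothness, note that $d\bar z^2\le c_1k\|z\|^2$ and $\|G\|^2\le c_2m$, so $H$ is $O(k)$-smooth. The map $w\mapsto x$ has norm $1/\sqrt2$.

For RSC, consider a direction $(x,u)$ and put $\Lambda=\sum_j\sum_{l\in I_j}(u_l-\omega x_j)^2$. Then $\|x\|^2/(Kc_1)=k\omega^2\|x\|^2\le2\Lambda+2\|u\|^2$. By Lemma 2,

$$H_2(x,u)\ge K^2(\Lambda+\|u\|^2)-\tau\|u\|_1^2\ge4(\|x\|^2+\|u\|^2)-\tau\|u\|_1^2 .$$

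We have $\|w\|^2=2(\|\alpha\|^2+\|x\|^2+\|z\|^2+\|u\|^2)$ and $\|u\|_1\le\|w\|_1$. With (8) and the convexity of $h$, this gives RSC with $(4,\tau)$.

At $w^*$, the derivatives of $f$ in $\alpha$ and $z$ vanish. Those in $x_j$ and $u_l$ are at most $2K\omega/c_1$ and $2K^2\omega^2$ in magnitude, and both bounds are below $1/4$. Also $w^*$ is $s$-sparse with $\|w^*\|_\infty\le3$, so $g(w^*)\le5s$. This gives (A2). Condition (A3) holds by the choice of $k$.

Finally, Lemma 1 gives $\|\hat w\|_1\le35s$ and $\|\hat w\|\le11\sqrt s$. Hence $g(\hat w)\le60s<\rho$, which is (A4). ∎

### A.2 Proof of results for convex $F(w)$

*Proof of Theorem 1.*

**Step 1: the losses.** Put $J=\lceil2T/n\rceil$ and $d=nJD$, with $D$ large. Split $x$ into $n$ groups of length $JD$, and let $y^i$ be the $i$-th group divided by $\omega\sqrt D$. Split each group into $J$ blocks of length $D$. Let $v_{ij}$ be supported on block $j$, with independent uniform entries $\pm D^{-1/2}$ there. Define

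$$\psi_i(y)=\max\Big\{0,\ \max_{1\le j\le J}\Big(1-\langle v_{ij},y\rangle-\frac j{2J}\Big),\ 2\|y\|-2\sqrt J\Big\},$$

$$\tilde\psi_i(y)=\min_{y'}\big\{\psi_i(y')+8J\|y-y'\|^2\big\},\qquad h_i(x)=\frac{LD\omega^2}{16J}\,\tilde\psi_i(y^i).$$

The function $\psi_i$ is convex and $2$-Lipschitz. So its Moreau envelope $\tilde\psi_i$ is convex and $16J$-smooth, satisfies $\tilde\psi_i\ge\psi_i-1/(8J)$, and has its minimizing $y'$ within $1/(8J)$ of $y$.

Each $h_i$ is therefore convex, nonnegative and $L$-smooth. All of them vanish at the vertex $x^\circ$ given by $y^i=\sum_jv_{ij}$. Lemma 4 applies, and gives $\operatorname{gap}(w)\ge h(x)-\gamma\mu R^2$.

**Step 2: what a query reveals.** Call $y$ *$(i,l)$-good* if $\|y\|>4\sqrt J$, or if $|\langle v_{ij},y\rangle|\le1/(8J)$ for all $j\ge l$. On the ball of radius $1/(8J)$ around such a point, the terms with $j>l$ can be deleted without changing $\psi_i$. In the first case they are dominated by the norm term, and in the second by term $l$. The deletion thus preserves the value and gradient of $\tilde\psi_i$ at $y$.

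Run the algorithm against a modified oracle, which deletes the terms $j>l$ when it answers the $l$-th query to index $i$. Count the output as one last query to each index. In this run, the $l$-th query to $i$, taken to be zero if it is never made, is independent of $(v_{ij})_{j\ge l}$.

By Hoeffding's inequality, this query is $(i,l)$-good for all $i$ and all $l\le J$, except with probability $2nJ^2\exp(-D/(2048J^3))$. This is below $0.1$ for large $D$. Outside the exceptional event, the modified and true runs coincide.

**Step 3: the output.** At least $n/2$ indices received fewer than $J$ real queries. For each of them the output is $(i,J)$-good, so $\psi_i\ge3/8$ and $\tilde\psi_i\ge1/4$ there. Hence

$$h(x)\ge\frac{LD\omega^2}{128J}=\frac{LR^2}{128nJ^2}\ge\frac{nLR^2}{512(n+T)^2}.$$

By averaging, some fixed choice of the $v_{ij}$ gives this bound with probability at least $0.9$. The theorem follows from (6). ∎

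*Proof of Proposition 1.* We use the original units. Put $\nu'=2^{-17}\varepsilon\kappa$, which is at least $2\mu$ if $C\ge2^{18}$. Given $w^j$, consider $F_j(w)=F(w)+\frac{\nu'}2\|w-w^j\|^2$ on $\Omega$.

This is an average of convex $L$-smooth functions plus a known $\nu'/2$-strongly convex term. On such a problem, Katyusha reduces the expected suboptimality by a factor of four in $O(n+\sqrt{nL/\nu'})$ queries (Allen-Zhu, 2017, Theorem 2.1). Let $w^{j+1}$ be its output when started at $w^j$.

We have $F(\hat w)\le\min F_j\le F(\hat w)+\frac{\nu'}2\|w^j-\hat w\|^2$. By (5), $\tilde\kappa\ge\kappa/2$ and $\delta\le64\bar\delta$,

$$\mathbb E[\operatorname{gap}(w^{j+1})\mid w^j]\le\tfrac14\operatorname{gap}(w^j)+\tfrac{\nu'}2\|w^j-\hat w\|^2\le\tfrac12\operatorname{gap}(w^j)+\tfrac14\varepsilon\bar\delta .$$

Iterating proves the claim. ∎

### A.3 Proof of results for non-convex $F(w)$

An instance of *(3,2-2) Set Splitting* is a family of four-element subsets $E\subset\{1,\dots,d\}$ in which every element lies in at most three sets. A sign vector *splits* $E$ if its entries on $E$ sum to zero.

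We use the following result (Guruswami, 2004; Spielman and Zhang, 2022, Lemma 3.2). For some constant $\gamma_0\in(0,1)$, it is NP-hard to distinguish between two cases: some sign vector splits all the sets, or every sign vector leaves at least a $\gamma_0$ fraction unsplit.

*Proof of Theorem 2.* Fix $\gamma=\gamma_0/2000$. We may assume that $d$ is large and that every element is used, so there are at least $d/4$ sets.

**Step 1: the regression problem.** Draw $G$ at random, and apply the construction of Lemma 4 with

$$h(x)=\mu\sum_E\Big(\sum_{j\in E}x_j\Big)^2,\qquad x^\circ=0 .$$

Then $f=H+h$ is a sum of squares of rational affine forms, with positive rational weights. Every form vanishes at $w^*$. Hence $f(w)=\frac1{2n}\|X(w-w^*)\|^2$ for a matrix $X$ of polynomial size, and we take its rows as the samples.

The matrix can be made rational. Binary expansion writes each weight as a short sum of rational squares, and adding zero rows makes $2n$ a perfect square. The diagonal of $\nabla^2f$ is bounded by a universal constant, which gives the bounds on the columns and on $L$. The problem is admissible whenever $G$ satisfies Lemma 2.

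**Step 2: rounding.** Suppose that $G$ satisfies Lemma 2 and that all sets can be split. Define

$$U(t)=\sum_E\Big(\sum_{j\in E}t_j\Big)^2+\sum_jW(t_j).$$

By (12), $\operatorname{gap}(w)\ge\mu\omega^2\big(U(x/\omega)-\gamma d\big)$. So a point with gap at most $3\gamma\mu R^2$ has $U(x/\omega)\le4\gamma d$.

The incidence matrix of the sets has squared norm at most $12$, and $\sqrt W$ is $1$-Lipschitz. Thus $\sqrt U$ is $4$-Lipschitz. Moving $w$ by at most $\sqrt\gamma R/4$ therefore leaves $U(x/\omega)\le9\gamma d$.

If $\operatorname{sign}(t)$ does not split $E$, then either $|\sum_{j\in E}t_j|\ge1$ or some $j\in E$ has $W(t_j)\ge1/16$. So at most $48U(t)$ sets are unsplit. Since $432\gamma d<\gamma_0d/4$, we obtain:

$(*)$ *If $w$ is within $\sqrt\gamma R/4$ of a point with gap at most $3\gamma\mu R^2$, then $\operatorname{sign}(x)$ leaves less than a $\gamma_0$ fraction of the sets unsplit.*

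**Step 3: the decision.** Run the assumed algorithm for its polynomial time bound. Accept if the signs of the $x$-part of its output leave less than a $\gamma_0$ fraction unsplit.

A negative instance is never accepted. By (6), either condition in (3) implies the hypothesis of $(*)$ when $c$ is small. So a positive instance is accepted with probability at least $0.9\cdot\frac23$. Hence $\mathrm{NP}=\mathrm{RP}$. ∎

*Proof of Theorem 3.* Draw $x^\bullet$ uniformly from $\{\pm\omega\}^d$. Put $\varrho(x)=(\|x-x^\bullet\|^2+R^2/64)^{1/2}$, and let every $h_i$ equal

$$h(x)=\mu\|x\|^2-\mu\big(\tfrac78R-\varrho(x)\big)_+^2 .$$

We have $\|\nabla\varrho\|\le1$ and $0\preceq\nabla^2\varrho\preceq8I/R$. So $h$ is continuously differentiable, and outside one sphere its Hessian lies between $0$ and $14\mu I$. It is therefore convex and $14\mu$-smooth. Also $\nabla h(0)=0$ and $h(x^\bullet)=\frac7{16}\mu R^2$. Lemma 4 applies with $x^\circ=0$.

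Outside the ball $\|x-x^\bullet\|\le\frac78R$, the function $h$ equals $\mu\|x\|^2$. If a fixed $x$ lies in this ball, then $x\ne0$ and $\langle x^\bullet,x/\|x\|\rangle^2\ge\frac{15}{64}R^2$. By Hoeffding's inequality, this has probability at most $2e^{-15d/128}$.

Run the algorithm with $\mu\|x\|^2$ in place of $h$. It makes at most $e^{d/10}$ queries. With probability $1-o(1)$, all of them and the output miss the ball, and then the true run is identical. Since $t^2+W(t)\ge\frac12$ for all $t$, inequality (12) gives

$$\operatorname{gap}(\bar w)\ge\big(\tfrac12-\tfrac7{16}-\gamma\big)\mu R^2\ge\mu R^2/32 .$$

Fix $x^\bullet$ by averaging, and apply (6). ∎

*Proof of Theorem 4.* We use the original units. Steps 1 and 2 follow Shalev-Shwartz (2016) and Qu and Xu (2017), and the improvement is in Step 3.

Condition on the state at time $t-1$. Write $w=w^{t-1}$, $v=v^{t-1}$, $r=\|w-\hat w\|$ and $\phi=f-\frac\nu2\|\cdot\|^2$. Put

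$$\chi_i=\nabla\phi_i(w)+a_i^{t-1},\qquad V=\sum_i\frac{\|\nabla\phi_i(w)-\nabla\phi_i(\hat w)\|^2}{q_i}.$$

**Step 1: the potential.** The new $a_i$ is a convex combination of $a_i^{t-1}$ and $-\nabla\phi_i(w)$, with weight $\eta\tilde\lambda/q_i\le\frac12$ on the latter. Expanding the square gives

$$\mathbb E[A_{t-1}-A_t]\ge\eta\tilde\lambda\Big(A_{t-1}-V+\frac12\sum_i\frac{\|\chi_i\|^2}{q_i}\Big).$$

The function $\tilde g^*$ is $1$-smooth and $\nabla\tilde g^*(v)=w$. Therefore

$$\mathbb E[B_{t-1}-B_t]\ge2\eta\langle w-\hat w,\nabla\phi(w)+\tilde\lambda v\rangle-\frac{\eta^2}{N^2}\sum_i\frac{\|\chi_i\|^2}{q_i}.$$

Since $\tilde g^*(v)=\langle v,w\rangle-\tilde g(w)$, the inner product equals $\frac{\tilde\lambda}2B_{t-1}+\operatorname{gap}(w)+\Delta f(\hat w,w)-\frac\nu2r^2$. The terms in $\chi_i$ cancel in $C_t$, leaving

$$\mathbb E[C_{t-1}-C_t]\ge\eta\tilde\lambda\Big(C_{t-1}+\operatorname{gap}(w)+\Delta f(\hat w,w)-\frac\nu2r^2-\frac{\eta V}{N^2}\Big).\tag{13}$$

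**Step 2: the variance.** For $i\le n$, convexity and smoothness give $\|\nabla\phi_i(w)-\nabla\phi_i(\hat w)\|^2\le2\tilde L_i\Delta\phi_i(w,\hat w)$. For all $i$, we have $\tilde L_i/q_i\le2N\tilde L$. By Lemma 1 and $\mu\le\nu$,

$$\frac{\eta V}{N^2}\le4\eta\tilde L\Big(\Delta f(w,\hat w)+\frac\nu2r^2\Big)\le\frac14\big(\operatorname{gap}(w)+\nu r^2\big).$$

**Step 3: using only part of the curvature.** Put $\theta=\nu/\tilde\kappa\le1$. Multiply (4) by $\theta$ and (5) by $\theta/2$. Since $\Delta f\ge0$ by convexity,

$$\tfrac\nu2r^2\le\Delta f(\hat w,w)+\tfrac1{12}\operatorname{gap}(w)+256\theta\delta,\qquad\tfrac\nu4r^2\le\tfrac{13}{24}\operatorname{gap}(w)+128\theta\delta .$$

Substituting into (13) gives

$$\mathbb E\,C_t\le(1-\eta\tilde\lambda)C_{t-1}-\eta\tilde\lambda\big(\tfrac18\operatorname{gap}(w^{t-1})-384\theta\delta\big).$$

Unroll this recursion and use $C_T\ge0$. The weights $\eta\tilde\lambda(1-\eta\tilde\lambda)^{T-1-t}$ sum to $1-(1-\eta\tilde\lambda)^T\ge\frac12$. Dividing by this sum proves the theorem. ∎

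### A.4 Proof of Corollary 1

Start from the problem $F=f+P$ in the proof of Theorem 2, built with margin $c\vartheta$ for a small $c$. Call its dimension $p_1$ and its RSC parameter $\tau_0$, and assume that $G$ satisfies Lemma 2. Asymptotic notation refers to $d\to\infty$ with $\mu$ and $\vartheta$ fixed. In this limit, $p_1$, $1/\tau_0$ and $R^2$ are all of order $d$.

Pad $w^*$ with zeros to dimension $p=s^2$, and set

$$\Sigma=\operatorname{diag}(\nabla^2f,\,4I),\qquad n=\lceil\log p/\tau_0\rceil,\qquad\sigma=c\sqrt{n/\log p}.$$

Split $w=(w_1,w_2)$, $\Delta=w-w^*=(\Delta_1,\Delta_2)$ and $X=[X_1,X_2]$ accordingly. Put $S(\Delta)=\|\Sigma^{1/2}\Delta\|$, so that $\frac12S(\Delta)^2=f(w_1)+2\|\Delta_2\|^2$. Up to an additive constant, the empirical objective is

$$F_n(w)=\tfrac1{2n}\|X\Delta\|^2-\tfrac1n\xi^\top X\Delta+P(w).$$

**Step 1: concentration.** With probability $1-o(1)$, Gaussian tail bounds give $\|X^\top\xi\|_\infty\le n/4$. Also $\mathbb E\|X_1^\top\xi/n\|^2=O(d/\log p)$, so $\|X_1^\top\xi/n\|=o(\sqrt d)$ with probability $1-o(1)$.

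The matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1) states that, for a standard Gaussian matrix $Z$ with $n$ rows and a standard Gaussian vector $\mathsf g$,

$$\mathbb E\sup_{v\in\mathcal T}\big|\|Zv\|-\sqrt n\|v\|\big|\le C\,\mathbb E\sup_{v\in\mathcal T}|\langle\mathsf g,v\rangle| .$$

Take $\mathcal T=\{\Sigma^{1/2}\Delta:\sqrt{\|\Sigma\|p_1}\,\|\Delta_1\|+\sqrt{\log p}\,\|\Delta_2\|_1\le1\}$. The right side is then at most a universal constant. By Markov's inequality and homogeneity, with probability at least $0.95$,

$$\big|\|X\Delta\|/\sqrt n-S(\Delta)\big|\le o(1)\|\Delta_1\|+c_3\sqrt{\tau_0}\|\Delta_2\|_1\quad\text{for all }\Delta,\tag{14}$$

where $c_3$ is universal. We work on the intersection of these events, which has probability at least $0.9$.

Lemma 4 gives $S(\Delta)^2\ge4\|\Delta\|^2-2\tau_0\|\Delta\|_1^2$. By (14), the empirical loss satisfies RSC with $\kappa=1$ and $\tau=(1+c_3^2)\tau_0$. Conditions (A2) and (A3) hold, and (A4) follows as in Lemma 4. So the empirical problem is admissible, and still $\bar\delta\asymp R^2$.

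**Step 2: comparing the objectives.** On $\Omega$ we have $\frac\mu2\|w\|^2\le\rho$, so $\|\Delta\|$ and $S(\Delta)$ are $O(\sqrt d)$. By Step 1, $F_n(w_1,0)\le F(w_1)+o(d)$ for feasible $w_1$. Thus $\min F_n\le\min F+o(d)$.

Now let $w\in\Omega$, and suppose first that $c_3\sqrt{\tau_0}S(\Delta)\le\frac12$. Then (14) gives

$$\tfrac1{2n}\|X\Delta\|^2\ge\tfrac12S(\Delta)^2-\tfrac12\|\Delta_2\|_1-o(d).$$

The noise term is at least $-\frac14\|\Delta_2\|_1-o(d)$, and $P(\Delta_2)\ge\|\Delta_2\|_1-\frac\mu2\|\Delta_2\|^2$. Adding these bounds gives $F_n(w)\ge F(w_1)-o(d)$.

Suppose instead that $c_3\sqrt{\tau_0}S(\Delta)>\frac12$. Our choice of margin ensures $c_3^2\tau_0\rho\le1/48$. Then (14) gives $\|X\Delta\|/\sqrt n\ge1/(4c_3\sqrt{\tau_0})$, and so

$$F_n(w)\ge\frac1{32c_3^2\tau_0}-\frac\rho2\ge\rho .$$

Since $F_n(w^*)\le3s$, such a point has empirical gap at least $97s$.

**Step 3: the reduction.** For large $d$, Step 2 shows that every $w\in\Omega$ with empirical gap at most $2\gamma\mu R^2$ has $F(w_1)-\min F\le3\gamma\mu R^2$. Hence the first block of any output satisfying (3) meets the hypothesis of $(*)$.

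The reduction can sample the required bits of $(X,y)$ in polynomial time, with negligible error in total variation. The test from Theorem 2 then never accepts a negative instance. It accepts a positive one with probability at least $0.9(\frac23-0.1)-o(1)>\frac12$. ∎
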